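# Stopping thresholds for the orthogonal super greedy algorithm under $l_\infty$ bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal super greedy algorithm selects $s$ columns of a matrix $\Phi$ per iteration. For $y=\Phi x+e$, with $x$ being $K$-sparse and $\|\Phi^*e\|_\infty\le b_\infty$, Wei and Ye stop it when the residual satisfies $\|\Phi^*r\|_\infty\le\tau b_\infty$, where $\tau=1+\delta\sqrt{sK}/(1-\delta)$. We determine how far $\tau$ can be lowered in the worst case. The columns are normalized, and $\delta$ bounds the restricted isometry constant of an order exceeding the number of selected columns.

Let $s\ge2$ and $\delta\le1/2$, and suppose that the support is found within $K$ iterations. The least threshold that guarantees an immediate stop lies between $1+\delta\sqrt{(s-1)K}$ and $1+\delta\sqrt{sK}$. If $\ell\ge1$ further iterations are allowed, the least threshold has order $(1+\delta\sqrt s)(1+\delta\sqrt{K/\ell})$. It is asymptotic to this product as $\delta\to0$ and $s,K,\ell\to\infty$.

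For all $s\ge1$, $0<\delta<1$ and arbitrary sparse signals, the critical threshold for stopping within $O_{s,\delta,\tau}(K)$ iterations is within a factor $3$ of $(1+\delta\sqrt s)/\sqrt{1-\delta}$. For orthogonal matching pursuit it is exactly $1/\sqrt{1-\delta}$.

**Keywords:** Orthogonal super greedy algorithm; Orthogonal multi matching pursuit; Restricted isometry property; Stopping rule; Lebesgue-type inequality; Lower bound

## 1 Introduction

A greedy algorithm that does not know the sparsity of the signal needs a stopping rule. In the noise model $\|\Phi^*e\|_\infty\le b_\infty$, familiar from the Dantzig selector [4], the natural rule stops at the first residual $r^k$ with
$$\|\Phi^*r^k\|_\infty\le\tau b_\infty. \tag{1.1}$$
One wants $\tau$ to be small, since coefficients below $\tau b_\infty$ may be lost. However, projections can enlarge the correlations of the noise, so a small threshold may not be reached.

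We study this problem for the orthogonal super greedy algorithm (OSGA) [2]. In compressed sensing (CS) it is called orthogonal multi matching pursuit (OMMP) or generalized orthogonal matching pursuit [3]. Under the restricted isometry property (RIP), Wei and Ye [1, Theorem 2.2] proved support recovery with the threshold
$$\tau=1+\frac{\delta\sqrt{sK}}{1-\delta}. \tag{1.2}$$

In Sect. 2 we show that, for $s\ge2$ and $\delta\le1/2$, this threshold has the optimal order if the algorithm must stop as soon as it has found the support. A single further iteration can allow a much lower threshold. We find the optimal order for every number of further iterations, together with the asymptotically sharp constant.

In Sect. 3 we drop the assumption that the support is found. We prove a Lebesgue-type inequality for the largest correlation and construct dictionaries that bound its constant from below. The bounds coincide for $s=1$. They also show that, for fixed $\delta$, stopping within $O(K)$ iterations removes the dependence of the threshold on $K$, but cannot remove the term $\delta\sqrt s$.

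## 2 The stopping rule for the OMMP in CS

Let $\Phi$ be a real matrix with unit columns $\phi_i$, and let
$$y=\Phi x+e,\qquad T=\operatorname{supp}x,\qquad |T|\le K,\qquad \|\Phi^*e\|_\infty\le b_\infty. \tag{2.1}$$
Unmarked norms are Euclidean or operator norms. The isometry constant $\delta_L$ is the least $\delta$ such that
$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$$
for all $L$-sparse $z$.

> **Algorithm OMMP($s$).** Start with $\Lambda^0=\emptyset$ and $r^0=y$. At iteration $k\ge1$, let $I_k$ consist of $s$ indices outside $\Lambda^{k-1}$ with the largest values of $|\langle r^{k-1},\phi_i\rangle|$. Put $\Lambda^k=\Lambda^{k-1}\cup I_k$ and $r^k=(I-P_k)y$, where $P_k$ is the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in\Lambda^k\}$.

Ties may be broken arbitrarily. Whenever we speak of a number of iterations, we assume that they can be carried out. The case $s=1$ is orthogonal matching pursuit (OMP).

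We first describe the closest earlier work. Cai and Wang [5] and Shen and Li [6] studied (1.1) for OMP with $\tau=1$. Wen et al. [7] used a threshold of order $\sqrt K$ to make OMP stop after exactly $K$ iterations. For OMMP, [1] proves that (1.2) stops the algorithm exactly when the support is complete. That result assumes $\sqrt{K/s}\,\delta<(1-\delta)^2$ and sufficiently large nonzero coordinates.

A second line of work prescribes $O(K)$ iterations in advance and bounds the Euclidean error: see [8, 9] for OMP and [1, 10, 11] for OMMP. For a forward-backward algorithm, which also deletes indices, Liu, Fujimaki and Ye [12] proved termination with a correlation threshold that has no factor $\sqrt K$. We are not aware of earlier matching bounds for the threshold when further iterations are allowed.

**Definition 2.1** For $\ell\ge0$, let $\tau_\ell=\tau_\ell(s,K,\delta)$ be the least $\tau$ with the following property. Whenever (2.1) holds, $\delta_{s(K+\ell)+1}\le\delta$, and $T\subseteq\Lambda^{k_0}$ for some $k_0\le K$, inequality (1.1) holds for some $k\le k_0+\ell$.

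After some preparation in Sect. 2.1, we bound $\tau_\ell$ from above in Sect. 2.2 and from below in Sect. 2.3.

### 2.1 Preliminary

Part (i) of the first lemma is Wielandt's inequality [13].

**Lemma 2.1** *Suppose that $\delta_{|\Gamma|}\le\delta<1$.*

*(i) If $z,z'$ have disjoint supports in $\Gamma$, then $|\langle\Phi z,\Phi z'\rangle|\le\delta\|\Phi z\|\|\Phi z'\|$.*

*(ii) Let $\Lambda\subset\Gamma$ and $i\in\Gamma\setminus\Lambda$. Write the projection of $\phi_i$ onto $\operatorname{span}\{\phi_j:j\in\Lambda\}$ as $\Phi z$, with $z$ supported on $\Lambda$. Then $\|\Phi z\|\le\delta$. If $\delta\le1/2$, then also $\|z\|\le\delta$.*

*Proof* For (i), scale so that $\|\Phi z\|=\|\Phi z'\|=1$ and $c=\langle\Phi z,\Phi z'\rangle\ge0$. The vectors $z\pm z'$ have equal norms. Hence $(1-\delta)(1+c)\le(1+\delta)(1-c)$, that is, $c\le\delta$.

For (ii), we have $\|\Phi z\|^2=\langle\phi_i,\Phi z\rangle$, so $\|\Phi z\|\le\delta$ by (i). If $\delta\le1/2$, then
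$$(1-\delta)(\|z\|^2+\delta^2)\le\|\Phi z-\delta\phi_i\|^2=(1-2\delta)\|\Phi z\|^2+\delta^2\le2(1-\delta)\delta^2.\qquad\square$$

The next lemma says that an iteration which changes the residual little leaves only small correlations.

**Lemma 2.2** *If $k\ge1$ and $\delta_{sk+1}\le\delta<1$, then*
$$\|\Phi^*r^{k-1}\|_\infty\le\|r^{k-1}-r^k\|,\qquad \|\Phi^*r^k\|_\infty\le\Big(\frac1{\sqrt s}+\delta\Big)\|r^{k-1}-r^k\|.$$

*Proof* The vector $u=r^{k-1}-r^k$ lies in the range of $P_k$, and $\Phi_{I_k}^*u=\Phi_{I_k}^*r^{k-1}$. This gives the first inequality, and also the second if $u=0$.

Now scale so that $\|u\|=1$. Fix $i\notin\Lambda^k$, and put $\beta=\|\Phi_{I_k}^*u\|$ and $\xi=|\langle\phi_i,u\rangle|$. The selection rule gives
$$|\langle\phi_i,r^k\rangle|\le\beta/\sqrt s+\xi.$$
By Lemma 2.1(ii), $\xi\le\delta$, and there is a unit vector $w$ with $P_kw=0$ and $|\langle\phi_i,w\rangle|\ge\sqrt{1-\delta^2}$. Put
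$$h=u\pm\sqrt{\frac{1-\delta}{1+\delta}}\,w.$$
For a suitable sign,
$$\beta^2+(\xi+1-\delta)^2\le\|\Phi^*_{I_k\cup\{i\}}h\|^2\le(1+\delta)\|h\|^2=2.$$
The Cauchy–Schwarz inequality yields $\beta+\xi\le1+\delta$. Therefore
$$\frac\beta{\sqrt s}+\xi\le\frac{1+\delta}{\sqrt s}+\Big(1-\frac1{\sqrt s}\Big)\xi\le\frac1{\sqrt s}+\delta.\qquad\square$$

In the examples we use a rapidly decaying signal to prescribe the first $K$ iterations. Xu [10] observed numerically that such signals can force OMMP to take $K$ iterations.

**Lemma 2.3** *Let $s\ge2$ and $q=(s-1)K$. Let $g_1,\dots,g_q$ be orthonormal, and let $\Psi$ be a finite family of further unit vectors. Suppose that the Gram matrix $G$ of all these vectors satisfies $\|G-I\|<\delta$, and let $V$ be their span. There is a matrix $\Phi$, whose columns are the members of $\Psi$ and $sK$ new unit vectors, with the following properties.*

*(i) We have $\|\Phi^*\Phi-I\|\le\delta$. For $e\in V$, the number $\|\Phi^*e\|_\infty$ is at most the largest absolute inner product of $e$ with a $g_j$ or a member of $\Psi$.*

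*(ii) For every $e\in V$ there is a $K$-sparse $x$, supported on new columns, such that the first $K$ iterations on $\Phi x+e$ select exactly the new columns. Each of them selects one index of $T$. The nonzero $|x_i|$ and the numbers $\|\Phi^*r^k\|_\infty$, $k<K$, can be made arbitrarily large.*

*(iii) For $k\ge K$, the residual $r^k$ is the component of $e$ orthogonal to the $g_j$ and to the selected members of $\Psi$.*

*Proof* Take orthonormal vectors $o_1,\dots,o_K$ orthogonal to $V$, and divide the $g_j$ into $K$ groups of size $s-1$. The $k$th group of new columns consists of $o_k$ and the vectors $\sqrt{1-\eta^2}\,g+\eta o_k$, with $g$ in the $k$th group. Property (i) holds for small $\eta>0$.

Choose $x$ with $\Phi x=\sum_kR^{K+1-k}o_k$. Suppose that the first $k-1$ groups have been selected. The residual is then $\sum_{j\ge k}R^{K+1-j}o_j$ plus a vector of norm at most $\|e\|$. Columns of group $k$ have correlation at least $\eta R^{K+1-k}-\|e\|$. All other columns have absolute correlation at most $R^{K-k}+\|e\|$. For large $R$, induction gives (ii). The new columns have the same span as the $o_k$ and $g_j$ together, which gives (iii). $\square$

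### 2.2 Upper bounds

**Theorem 2.1** *Let $s,K,\ell\ge1$ and $0<\delta\le1/2$. Then*
$$\tau_0\le1+\delta\sqrt{sK},\qquad \tau_\ell\le\frac{(1+\delta\sqrt s)(1+\delta\sqrt{K/\ell})}{1-\delta}.$$

*Proof* For $k\ge k_0$ we have $r^k=(I-P_k)e$. Let $i\notin\Lambda^{k_0}$, and write $P_{k_0}\phi_i=\Phi z$ with $z$ supported on $\Lambda^{k_0}$. By Lemma 2.1(ii),
$$|\langle\phi_i,r^{k_0}\rangle|=|\langle\phi_i-\Phi z,e\rangle|\le(1+\|z\|_1)b_\infty\le(1+\delta\sqrt{sK})b_\infty.$$

For the second bound, put $u=r^{k_0}-r^{k_0+\ell}=(P_{k_0+\ell}-P_{k_0})e$. Write $u=\Phi z+\Phi z'$, with $z$ supported on $\Lambda^{k_0+\ell}\setminus\Lambda^{k_0}$ and $z'$ on $\Lambda^{k_0}$. Since $u\perp\Phi z'$, Lemma 2.1(i) gives
$$\|\Phi z'\|^2\le\delta^2\|\Phi z\|^2=\delta^2(\|u\|^2+\|\Phi z'\|^2).$$
By the RIP,
$$\|z\|\le\frac{\|u\|}{\sqrt{1-\delta}},\qquad \|z'\|\le\frac{\delta\|u\|}{\sqrt{(1-\delta)(1-\delta^2)}}\le\frac{\delta\|u\|}{1-\delta}.$$
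Combining these with $\|u\|^2=\langle u,e\rangle\le(\|z\|_1+\|z'\|_1)b_\infty$, we obtain
$$\|u\|\le\frac{\sqrt{s\ell}+\delta\sqrt{sK}}{1-\delta}\,b_\infty.$$
The vector $u$ is the sum of $\ell$ mutually orthogonal increments $r^{k-1}-r^k$. One of them has norm at most $\|u\|/\sqrt\ell$, and Lemma 2.2 completes the proof. $\square$

Lowering the threshold cannot cause an earlier stop. Suppose that the hypotheses of [1, Theorem 2.2] hold with RIP of order $s(K+\ell)+1$. Then any threshold that is at least $\tau_\ell$ and at most (1.2) finds the support and stops within $K+\ell$ iterations.

### 2.3 Lower bounds

**Theorem 2.2** *There is an absolute constant $C$ such that, for $s\ge2$, $K,\ell\ge1$ and $0<\delta\le1/2$,*
$$\tau_0\ge1+\delta\sqrt{(s-1)K},\qquad \tau_\ell\ge\frac{(1+\delta\sqrt s)(1+\delta\sqrt{K/\ell})}{1+C\varepsilon},$$
*where $\varepsilon=\delta+s^{-1/2}+K^{-1/2}+\ell^{-1/2}$. The examples satisfy $\|\Phi^*\Phi-I\|\le\delta$, and their nonzero coordinates can be arbitrarily large.*

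Since $\varepsilon<4$, Theorems 2.1 and 2.2 agree up to an absolute factor throughout this range. Their ratio tends to $1$ as $\delta\to0$ and $s,K,\ell\to\infty$, at any relative rates. For instance, $s=100$, $K=5000$ and $\delta=0.1$ lie in the range of [1]. There $\tau_0>71$, whereas $\tau_1<18$ and $\tau_{100}<4$.

The example combines two effects. Projecting out the first $sK$ columns raises about $s\ell$ correlations by the factor $1+\delta\sqrt{K/\ell}$. Afterwards, each selected batch raises one correlation in the next batch by the factor $1+\delta\sqrt s$. To let both effects use almost all of $\delta$, we place them in orthogonal directions by means of the classical Helmert basis.

*Proof* Take $b_\infty=1$ and $0<p<\delta$. Let $\rho=\sqrt{s-1}$, let $g_1,\dots,g_q$ be as in Lemma 2.3, and put $v=q^{-1/2}\sum_jg_j$.

For $\tau_0$, take a unit vector $a$ orthogonal to the $g_j$, and set
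$$\psi=\sqrt{1-p^2}\,a-pv,\qquad e=\sqrt q\,v+\frac{1+p\sqrt q}{\sqrt{1-p^2}}\,a.$$
Here $\|G-I\|=p$ and $\langle e,g_j\rangle=\langle e,\psi\rangle=1$. Lemma 2.3 gives a run with $\langle r^K,\psi\rangle=1+p\sqrt q$ and arbitrarily large correlations before that. Let $p\uparrow\delta$.

Now let $\ell\ge1$. In the rest of the proof, $C$ denotes absolute constants.

*Step 1: the columns and the noise.* Put
$$m=\ell+1,\qquad n=\ell+\lceil\sqrt\ell\,\rceil+2,\qquad c_j=\frac1{n-j+1},$$
$$\alpha=1+p\rho,\qquad\gamma=1+p\sqrt{K/n},\qquad\theta=\frac p{\rho\sqrt n}.$$
Note that $\alpha/\rho\le3/2$ and $\alpha\theta\le3p/4$.

Extend the $g_j$ by orthonormal vectors $a_k$ ($1\le k\le m$) and $d_{k,i}$ ($1\le k\le n$, $1\le i<s$). Write
$$d_k=\rho^{-1}\sum_id_{k,i},\qquad a_k'=a_k-(\alpha/\rho)d_k.$$
Let $\Psi$ consist of the normalizations of the vectors
$$\begin{aligned}
\lambda_1&=a_1-(\alpha\theta+p/\sqrt K)\,v,\\
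\lambda_k&=a_k-p\,d_{k-1}-\theta v&&(2\le k\le m),\\
\psi_{k,i}&=d_{k,i}-\theta v+\frac p\rho\sum_{j\le\min(k-1,m)}c_ja_j'&&(1\le k\le n,\ 1\le i<s).
\end{aligned}$$
The noise is
$$e=\rho\sqrt K\,v+\gamma\Big(\alpha\sum_{j=1}^ma_j+\rho\sum_{j=1}^nd_j\Big).$$
We have $\theta\rho\sqrt K=\gamma-1$, $\alpha-p\rho=1$ and $e\perp a_j'$. It follows that $e$ has inner product exactly $1$ with every $g_j$, $\lambda_k$ and $\psi_{k,i}$. These vectors have norm at least $1$, so the noise bound survives normalization.

*Step 2: the isometry constant.* Let $I+pZ$ be the operator that fixes each $g_j$ and maps $a_k$ to $\lambda_k$ and $d_{k,i}$ to $\psi_{k,i}$. Put
$$t_j=c_j\sum_{k=j}^nd_k,\qquad h_1=n^{-1/2}\sum_{k=1}^nd_k,\qquad h_j=d_{j-1}-t_j\quad(2\le j\le m).$$
The Helmert vectors $h_j$ are mutually orthogonal, and $\|h_j\|^2\le1+c_m\le1+\ell^{-1/2}$. Direct substitution gives $Z=Z_0+Z_1$, where
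$$\begin{aligned}
Z_0&=-vh_1^*+\sum_{j=2}^m(a_jt_j^*-d_{j-1}a_j^*),\\
Z_1&=-vw^*+a_1't_1^*-\sum_{j=1}^mc_ja_j'd_j^*-\frac\alpha\rho\sum_{j=2}^md_jt_j^*,\\
w&=\Big(\frac\alpha{\rho\sqrt n}+\frac1{\sqrt K}\Big)a_1+\frac1{\rho\sqrt n}\sum_{j=2}^ma_j.
\end{aligned}$$
Since $t_j=d_{j-1}-h_j$, both $\sum_{j=2}^ma_jt_j^*$ and $\sum_{j=2}^md_jt_j^*$ have norm at most $3$. The $a_j'$ are orthogonal and have norm less than $2$. Thus $\|Z_0\|\le5$ and
$$\|Z_1\|\le\|w\|+2n^{-1/2}+2c_m+3(p+1/\rho)\le C\varepsilon.$$

Next, $Z_0+Z_0^*=-(X+X^*)$ with $X=vh_1^*+\sum_{j=2}^ma_jh_j^*$. The vectors $v,a_2,\dots,a_m,h_1,\dots,h_m$ are mutually orthogonal, so
$$\|Z_0+Z_0^*\|=\max_j\|h_j\|\le1+\varepsilon.$$
Hence $\|(I+pZ)^*(I+pZ)-I\|\le p(1+C\varepsilon)$.

The operator $Z$ has zero diagonal in our orthonormal basis. The squared column norms are therefore $1+O(p^2)$, and normalization changes the Gram matrix by $O(p^2)$. Consequently
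$$\|G-I\|<p(1+C_1\varepsilon)$$
for an absolute constant $C_1>0$. We fix $p=\delta/(1+C_1\varepsilon)$ and apply Lemma 2.3.

*Step 3: the run.* We claim that, for $1\le k\le\ell$, iteration $K+k$ selects exactly the normalizations of $\lambda_k,\psi_{k,1},\dots,\psi_{k,s-1}$.

Let $k\le m$, and suppose that the claim holds for all smaller indices. The construction is triangular, so
$$r^{K+k-1}=\gamma\Big(\alpha\sum_{j=k}^ma_j+\rho\sum_{j=k}^nd_j\Big).$$
This vector is orthogonal to $v$ and to every $a_j'$. Its inner product with $\lambda_k$ is $\alpha\gamma$. Its inner product with every other unselected $\lambda_j$ or $\psi_{j,i}$ is $\gamma$. It remains to compare norms when $k\le\ell$. We have
$$\|\psi_{j,i}\|^2=1+\theta^2+\frac{p^2}{\rho^2}\Big(1+\frac{\alpha^2}{\rho^2}\Big)\sum_{l\le\min(j-1,m)}c_l^2,$$
which is strictly larger for $j>k$ than for $j=k$. Since $\sum_{l<k}c_l^2\le1/(n-\ell+1)\le1/4$, we also have
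$$\|\psi_{k,i}\|^2<1+\theta^2+p^2=\|\lambda_j\|^2\qquad(k<j\le m).$$
Finally, $\alpha\theta<1$ and $\alpha\ge1+p$ give
$$\|\lambda_k\|^2\le1+(\alpha\theta+p)^2<\alpha^2(1+\theta^2)\le\alpha^2\|\psi_{k,i}\|^2.$$
These comparisons prove the claim.

It follows that, for $K\le k\le K+\ell$,
$$\|\Phi^*r^k\|_\infty\ge\frac{(1+p\rho)(1+p\sqrt{K/n})}{\sqrt{1+4p^2}}.$$
By Lemma 2.3(ii), we can arrange the same for $k<K$. Each of $\delta/p$, $\sqrt s/\rho$, $\sqrt{n/\ell}$ and $\sqrt{1+4p^2}$ is at most $1+C\varepsilon$. Since $\varepsilon<4$, the theorem follows. $\square$

The examples can be made underdetermined by taking a direct sum with any wide matrix that has unit columns and the required RIP. The added columns are orthogonal to all residuals.

## 3 The stopping rule for the OSGA

Let $H$ be a real Hilbert space, and let $\mathcal D=\{\phi_i\}$ be a dictionary, that is, a family of unit vectors with dense span. The RIP and the algorithm, now called OSGA($s$), are defined as in Sect. 2. For an input $f\in H$ we denote the residuals by $r_k$ and put $f_k=f-r_k$. Lemmas 2.1 and 2.2 hold with the same proofs.

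Let $\Sigma_n$ be the set of linear combinations of at most $n$ elements of $\mathcal D$, and put
$$\|h\|_{\mathcal D}=\sup_i|\langle h,\phi_i\rangle|,\qquad \sigma_n(f)_{\mathcal D}=\inf_{g\in\Sigma_n}\|f-g\|_{\mathcal D}.$$
Theorem 3.1 of [1] is a Lebesgue-type inequality in the norm of $H$. The stopping problem asks for its counterpart in the norm $\|\cdot\|_{\mathcal D}$:
$$\min_{k\le An}\|r_k\|_{\mathcal D}\le\tau\,\sigma_n(f)_{\mathcal D}. \tag{3.1}$$
In model (2.1), this says that rule (1.1) stops within $AK$ iterations, whatever the magnitudes of the coordinates.

Let $\tau^*(s,\delta)$ be the infimum of those $\tau$ for which there is an integer $A$ such that (3.1) holds for all $n\ge1$, all dictionaries with $\delta_{(As+1)n}\le\delta$, all $f$ and all runs.

**Theorem 3.1** *Let $s,n\ge1$, $0<\delta<1$ and $A_0=\lceil4(1+\delta)/(1-\delta)^2\rceil$. If $A>A_0$ is an integer and $\delta_{(As+1)n}\le\delta$, then (3.1) holds with*
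$$\tau=\sqrt{\frac{A+1}{A-A_0}}\cdot\frac{\min\{\sqrt s,\,1+\delta\sqrt s\}}{\sqrt{1-\delta}}.$$

**Theorem 3.2** *Let $s\ge1$, $0\le p<\delta<1$ and*
$$0<\tau<\frac{1+p\sqrt{s-1}}{\sqrt{1-\delta}}\sqrt{\frac{s(1-p^2)}{s+2p\sqrt{s-1}}}. \tag{3.2}$$
*There is an $n$ with the following property. For every $m$ there are a normalized basis $\mathcal D$ of $\mathbb R^{sm}$ with $\delta_{sm}\le\delta$ and an element $f$ such that*
$$\|r_k\|_{\mathcal D}>\tau\,\sigma_n(f)_{\mathcal D}\qquad(0\le k<m).$$

Thus, with a threshold satisfying (3.2), the algorithm can select every element of an arbitrarily large dictionary while the sparsity stays fixed.

**Corollary 3.1** *For $0<\delta<1$ we have $\tau^*(1,\delta)=1/\sqrt{1-\delta}$. For every $s\ge1$,*
$$\max\Big\{\frac13,\ 1-\delta^2-\frac{2\delta}{\sqrt s}\Big\}\le\frac{\sqrt{1-\delta}}{1+\delta\sqrt s}\,\tau^*(s,\delta)\le1.$$

*Proof* The upper bounds follow from Theorem 3.1 as $A\to\infty$. By Theorem 3.2 and continuity, $\tau^*$ is at least the right side of (3.2) for every $p\in[0,\delta]$. Taking $p=0$ settles $s=1$.

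Write $\rho=\sqrt{s-1}$, so that $2\rho\le s$ and $\sqrt s-\rho\le1/\sqrt s$. For $p=\delta/2$ we have $1+p\rho\ge(1+\delta\sqrt s)/2$, and the last factor in (3.2) is at least $\sqrt{1-p}\ge1/\sqrt2$. This gives the bound $1/3$. For $p=\delta$ the ratio is at least $(1-\delta/\sqrt s)^2(1-\delta^2)$, which gives the other bound. $\square$

For example, the two theorems give $2.07<\tau^*(100,0.1)<2.11$. We prove them in Sects. 3.1 and 3.2, and give an application in Sect. 3.3.

### 3.1 Reduction of the residual

We need a Euclidean estimate of the kind proved in [1, 8, 9], valid for every $\delta<1$. As in those papers, we compare the residual with sparse approximants of several sizes.

**Lemma 3.1** *Let $\mathcal D$ be finite, with Gram matrix satisfying $\|G-I\|\le\delta<1$. If $f=g+h$ with $g\in\Sigma_n$, then $\|r_{A_0n}\|\le\|h\|$.*

*Proof* Replace $g$ by the projection of $f$ onto the span of the same elements. Then $h$ is orthogonal to them, and its norm has not increased. Relabel so that $g=\sum_{i=1}^{n'}x_i\phi_i$, where $n'\le n$ and $0<|x_1|\le\dots\le|x_{n'}|$. Put
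$$E_k=\|r_k\|^2-\|h\|^2,\qquad S_j=(1+\delta)\sum_{i\le j}x_i^2.$$
Then $E_0\le S_{n'}$, and $E_{k+1}\le E_k-\|r_k\|_{\mathcal D}^2$ by Lemma 2.2.

Suppose that $\|r_k\|_{\mathcal D}\le(1-\delta)|x_j|/2$, and let $g'=\sum_{i\ge j}x_i\phi_i$. Then
$$\begin{aligned}
\|h\|^2+S_{j-1}\ge\|f-g'\|^2&=\|r_k\|^2-2\langle r_k,g'\rangle+\|g'-f_k\|^2\\
&\ge\|r_k\|^2+\sum_{i\ge j,\ i\notin\Lambda^k}\big((1-\delta)x_i^2-2|x_i|\,\|r_k\|_{\mathcal D}\big)\ge\|r_k\|^2.
\end{aligned}$$
Hence $E_k>S_{j-1}$ implies $E_k-E_{k+1}>(1-\delta)^2x_j^2/4$. The interval $(S_{j-1},S_j]$ has length $(1+\delta)x_j^2$, so it contains $E_k$ for at most $A_0$ values of $k$. Therefore $E_{A_0n}\le0$. $\square$

*Proof of Theorem 3.1* Let $g\in\Sigma_n$ have index set $T$. Put $\Gamma=T\cup\Lambda^{An}$, and let $P$ be the projection onto $\operatorname{span}\{\phi_i:i\in\Gamma\}$. By the RIP,
$$\|P(f-g)\|^2\le\frac{(As+1)n}{1-\delta}\|f-g\|_{\mathcal D}^2.$$
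The first $An$ iterations are also a run on $Pf$ for the dictionary indexed by $\Gamma$. That run has residuals $Pr_k$ and the same increments. By Lemma 3.1,
$$\sum_{k=A_0n+1}^{An}\|r_{k-1}-r_k\|^2\le\|Pr_{A_0n}\|^2\le\|P(f-g)\|^2.$$
So some $k\le An$ satisfies
$$\|r_{k-1}-r_k\|^2\le\frac{A+1}{A-A_0}\cdot\frac s{1-\delta}\,\|f-g\|_{\mathcal D}^2.$$
Apply both inequalities of Lemma 2.2 in the full dictionary, and take the infimum over $g$. $\square$

### 3.2 Lower bound for the Lebesgue constant

We use a block Toeplitz matrix. Its first two block diagonals create one large correlation per iteration. The later ones slowly lower the initial correlations to the least level that the RIP allows. The change takes place on a logarithmic scale, a familiar device in Fourier analysis, and so it hardly affects the singular values.

*Proof of Theorem 3.2* If $s=1$, it suffices to treat $p=0$, and the vector $d$ below is read as zero. Fix $\delta'\in(p,\delta)$ such that (3.2) still holds with $\delta'$ in place of $\delta$. Constants in this proof may depend on $s,p,\delta'$, but not on $m$ or on the parameter $D$ below.

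*Step 1: a path of matrices.* Let $\rho=\sqrt{s-1}$ and $\alpha=1+p\rho$. In $\mathbb R^s$ take the column vectors
$$a=(1,0,\dots,0),\qquad d=\rho^{-1}(0,1,\dots,1),\qquad u=\big(\alpha/\sqrt{1-p^2},1,\dots,1\big),$$
and let $\mathbf1=(1,\dots,1)$. Put $B_0=\operatorname{diag}(\sqrt{1-p^2},1,\dots,1)$ and $E=-p\,ad^*$. Then
$$B_0u=(\alpha,1,\dots,1),\qquad(B_0+E)u=\mathbf1,\qquad\|u\|^2=\frac{s+2p\rho}{1-p^2}.$$
For complex $z$ with $|z|=1$, the matrix
$$(B_0+zE)(B_0+zE)^*=I-p(z\,ad^*+\bar z\,da^*) \tag{3.3}$$
has spectrum in $[1-p,1+p]$. Let $G_0$ be its value at $z=1$. For $0\le t\le1$ define
$$G_t=(1-t)G_0+t(1-\delta')I,\qquad\mu(t)=\frac{\|u\|}{\|G_t^{-1/2}\mathbf1\|},\qquad w(t)=\mu(t)G_t^{-1/2}\mathbf1.$$
The matrix $Q_0=G_0^{-1/2}(B_0+E)$ is orthogonal, so $\mu(0)=1$ and $w(0)=Q_0u$. Since $G_t$ decreases with $t$, so does $\mu(t)$, and
$$\mu(1)=\|u\|\sqrt{(1-\delta')/s},\qquad\alpha/\mu(1)>\tau. \tag{3.4}$$

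The curve $w$ has constant norm $\|u\|$. Hence the solution of
$$Q'=\|u\|^{-2}\big(w'w^*-w(w')^*\big)Q,\qquad Q(0)=Q_0,$$
is orthogonal and satisfies $Q(t)u=w(t)$. Thus $S(t)=G_t^{1/2}Q(t)$ is a smooth path with
$$S(0)=B_0+E,\qquad S(t)u=\mu(t)\mathbf1,\qquad\|S(t)S(t)^*-I\|\le\delta'. \tag{3.5}$$

*Step 2: the symbol.* For a large integer $D$, put $\eta=1/\ln D$ and
$$B_1=E-\eta B_0,\qquad B_j=S(\eta\ln j)-S(\eta\ln(j-1))\quad(2\le j\le D).$$
Let $B_j=0$ for $j>D$, and let $B(z)=\sum_{j\ge0}B_jz^j$. Smoothness of $S$ gives
$$\|B_j\|\le C\eta/j\quad(2\le j\le D),\qquad\|B_{j+1}-B_j\|\le C\eta/j^2\quad(2\le j<D). \tag{3.6}$$

For $|z|\le1$ put $J=\min\{D,\lceil|1-z|^{-1}\rceil\}$, with $J=D$ at $z=1$. Then $J|1-z|\le3$, so
$$\Big\|\sum_{j=2}^JB_j(z^j-1)\Big\|\le C\eta.$$
If $J<D$, summation by parts and (3.6) give
$$\Big\|\sum_{j>J}B_jz^j\Big\|\le\frac{C\eta}{J|1-z|}\le C\eta.$$
Therefore $B(z)=S(\eta\ln J)+(z-1)E+O(\eta)$. There are two cases.

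- If $J\ge1/\eta$, then $|1-z|\le3\eta$ and $B(z)=S(\eta\ln J)+O(\eta)$.
- If $J<1/\eta$, then $B(z)=B_0+zE+O(\eta\ln(1/\eta))$.

The matrices $S(t)$ and the triangular matrices $B_0+zE$, $|z|\le1$, form a compact family of invertible matrices. So $B(z)$ is invertible on the closed unit disc for large $D$. By (3.3) and (3.5), its squared singular values on the unit circle lie within $\delta'+o(1)$ of $1$ as $D\to\infty$.

*Step 3: the dictionary.* Let $L$ be the block lower triangular matrix with blocks $L_{kj}=B_{k-j}$, $1\le j\le k\le m$. It is a compression of multiplication by $B(z)$. Its inverse is the corresponding compression for the analytic function $B(z)^{-1}$. Hence
$$\|L\|\le\max_{|z|=1}\|B(z)\|,\qquad\|L^{-1}\|\le\max_{|z|=1}\|B(z)^{-1}\|,$$
and $\|LL^*-I\|\le\delta'+o(1)$, uniformly in $m$.

Let $\mathcal D$ consist of the normalized rows of $L$. By (3.6) and the form of $B_0$ and $B_1$, every row except the first has norm in $[1,1+C\eta^2]$. The first row has only its diagonal entry $\sqrt{1-p^2}$, and the rest of the first column has norm $O(\eta)$. So $L$ is within $O(\eta)$ of a direct sum $\sqrt{1-p^2}\oplus L'$, and its row normalization is within $O(\eta)$ of $1\oplus L'$. For large $D$, independently of $m$, we obtain $\delta_{sm}\le\delta$.

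*Step 4: the run.* Take $f=(u,\dots,u)$. Suppose that the first $k-1$ blocks of rows have been selected. They span the first $k-1$ coordinate blocks, so $r_{k-1}=(0,\dots,0,u,\dots,u)$.

Block $k$ of $Lr_{k-1}$ is $(\alpha,1,\dots,1)$. For $j\ge1$, block $k+j$ is
$$(B_0+\dots+B_j)u=\mu\big(\eta\ln\min(j,D)\big)\mathbf1-\eta B_0u. \tag{3.7}$$
For small $\eta$, its entries lie in $(0,1-\eta]$. After normalization, the correlations in block $k$ are at least $(1+C\eta^2)^{-1}>1-\eta$. Hence iteration $k$ selects block $k$, and
$$\|r_k\|_{\mathcal D}\ge\frac\alpha{1+C\eta^2}\qquad(0\le k<m). \tag{3.8}$$

*Step 5: a sparse approximant.* Define $g_0$ by requiring that $Lg_0$ agree with $Lf$ on the first $D$ blocks and vanish on the others. By (3.7), $\|f-g_0\|_{\mathcal D}\le\mu(1)$.

The blocks of $g_0$ are the first $m$ Taylor coefficients of $B(z)^{-1}Y(z)$, where $Y$ is a vector polynomial independent of $m$. They therefore decay geometrically. So there is an $n_0$, independent of $m$, such that the truncation $g$ of $g_0$ to its first $n_0$ blocks satisfies $\|g-g_0\|\le\eta$. By triangularity, $g\in\Sigma_n$ with $n=sn_0$. Thus
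$$\sigma_n(f)_{\mathcal D}\le\mu(1)+\eta.$$
For a sufficiently large fixed $D$, this bound together with (3.4) and (3.8) proves the theorem. $\square$

### 3.3 Recovery of arbitrary sparse signals

We return to model (2.1) and measure the part of the signal that is missed when rule (1.1) stops.

**Theorem 3.3** *Let $0<\delta\le1/2$.*

*(i) If $\delta_{(32s+1)K}\le\delta$, then rule (1.1) with $\tau=3(1+\delta\sqrt s)$ stops at some $k\le32K$, and*
$$\|x_{T\setminus\Lambda^k}\|\le30(1+\delta\sqrt s)\sqrt K\,b_\infty.$$

*(ii) Let $s\ge2$ and $0<p<\delta$. There are a matrix with unit columns and $\|\Phi^*\Phi-I\|\le\delta$, a $2K$-sparse signal and a noise vector with $\|\Phi^*e\|_\infty\le b_\infty$ such that, for every threshold $\tau\ge0$, the missed part has norm at least $(1+p\sqrt{s-1})\sqrt K\,b_\infty$.*

*Proof* (i) Here $A_0\le24$. Theorem 3.1 with $A=32$, applied in the span of the columns, shows that the rule stops by iteration $32K$. Let $U=T\setminus\Lambda^k$. The RIP gives
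$$(1-\delta)\|x_U\|\le\|\Phi_U^*(I-P_k)\Phi_Ux_U\|\le\|\Phi_U^*r^k\|+\|\Phi_U^*e\|+\|\Phi_U^*P_ke\|.$$
The first two terms on the right total at most $(\tau+1)\sqrt K\,b_\infty$. Since $\|\Phi_U^*\Phi_{\Lambda^k}\|\le\delta$, the last is at most $\delta(1-\delta)^{-1}\sqrt{32sK}\,b_\infty$. The bound follows.

(ii) Take $b_\infty=1$, $\rho=\sqrt{s-1}$ and $\alpha=1+p\rho$. In Lemma 2.3, let $\Psi$ consist of orthonormal vectors $\psi_1,\dots,\psi_K$ with $\langle\psi_i,g_j\rangle=p/\sqrt{Kq}$. They exist, because the prescribed Gram matrix satisfies $\|G-I\|=p<1$.

Apply Lemma 2.3(ii) to $e_0=\sum_jg_j$. On $y=\Phi x+e_0$ we get $r^K=0$ before any $\psi_i$ is selected, so every threshold stops by then.

Now put $e=e_0-\alpha\sum_i\psi_i$. Then $\langle e,\psi_i\rangle=-1$ and $\langle e,g_j\rangle=1-\alpha p/\rho\in[0,1]$, so $\|\Phi^*e\|_\infty\le1$. Thus $y$ is also a measurement, with noise $e$, of a $2K$-sparse signal that has coefficient $\alpha$ at each $\psi_i$. All $K$ of these coefficients are missed. $\square$

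For $s=1$, the order $\sqrt K\,b_\infty$ is known from [8], where the number of iterations is prescribed in terms of $K$. The rule in (i) does not use $K$.

By comparison, the threshold (1.2), set from the bound $\delta$, can miss a part of norm at least $\delta K\sqrt{s/2}\,b_\infty$ when $K\ge2s$. To see this, take $\Phi=I$, $e=0$ and $K$ coordinates equal to $\tau b_\infty$. The rule then holds from the start, and even after one iteration $K-s$ coordinates remain. For fixed $\delta$, the lower threshold therefore gains a factor of order $\sqrt K$ in the worst case. By (ii), for $s\ge2$ no choice of threshold improves the order further.
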